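# On the Stability of Independence Constraints in Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained with soft independence constraints satisfies them only up to some error $\varepsilon$. Must it be close to a model that satisfies them exactly? The known general bounds deteriorate as the variables take more values, and it has been open whether this dependence can be removed. We settle this question for marginal independence constraints and find three different behaviours.

For $k$-wise independence with arbitrary marginals, the distance is at most $6\varepsilon^{\alpha}$, where $\alpha>0$ does not depend on the alphabets. For demographic parity over overlapping groups of attributes, an alphabet-free bound exists too, but the optimal worst-case rate is only $(\log 1/\varepsilon)^{-1+o(1)}$. For general systems, an alphabet-free bound always exists on at most four variables and can fail on five. The positive results extend to continuous variables, and they determine how the sample complexity of testing $k$-wise independence grows with the alphabet.

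## 1 Introduction

Independence is one of the most common requirements placed on a probabilistic model. A generator of synthetic records may have to keep a decision independent of several groups of protected attributes [16]. A learned representation may have to consist of pairwise independent factors. Such requirements are usually imposed through a penalty, so the trained model violates each of them slightly.

One would like to conclude that the trained model is close to a valid one. For a single requirement this is easy. For several it is not, because repairing one marginal disturbs the marginals that overlap it. Alon, Goldreich and Mansour [3] studied the question for $k$-wise independent bits, and later work extended their bound to larger alphabets and non-uniform marginals [20, 7, 5]. These extensions lose a factor that grows with the alphabet, so they say little about large vocabularies and nothing about real-valued variables. To the best of our knowledge, it has been open whether an alphabet-free bound exists, either for $k$-wise independence or for marginal independence constraints in general.

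In this paper we show that the answer is yes for the former and no for the latter. Let $\varepsilon$ be the largest violation of a constraint, and measure distances in total variation.

- For $k$-wise independence, and any other family of mutual independence constraints, the distance is bounded by a power of $\varepsilon$ (Theorem 2).
- For parity constraints on overlapping groups, it is $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$. This is optimal up to $\log\log$ factors (Theorems 3 and 4).
- Every system on at most four variables has an alphabet-free bound. One system on five variables has none (Theorems 7 and 8).

We first review earlier work and introduce the necessary background. We then prove the main results, apply them to training and testing, and extend them to continuous variables. We close with a discussion of what remains open.

## 2 Related work and Context

Our hard-versus-soft framing follows the work of Papantonis and Belle [19]. They write a probabilistic constraint as an identity between network polynomials and equate coefficients. This yields equations in the model's parameters, which can be imposed as hard constraints with Lagrange multipliers, or as soft ones with penalties. They do not ask how far apart the two treatments can be. We use linear programming duality to study the multipliers themselves. Once target marginals are fixed, the equations are linear and the multipliers form a nonnegative polynomial of low order. Our main step is to truncate this polynomial at little cost.

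The closest results concern almost $k$-wise independence. For uniform bits, the bound of [3] was sharpened in [2, 18]. Rubinfeld and Xie [20] treated larger alphabets and non-uniform marginals. More recently, Chan, d'Orsi and Xu [7, Theorem 4.11] obtained a bound of the form $\mathrm{poly}(n,q)\sqrt{\varepsilon}$ for $n$ variables with $q$ values, in their own measure of violation. Arvanitakis et al. [5, Lemma B.16] obtained a bound that is linear in the violation and depends on $q$ and on the smallest marginal probability.

Alphabet-free repairs are known in special cases. One is the rounding of a transport plan to prescribed one-variable marginals [4]. Another is Holenstein's repair of two-party non-signalling strategies [14]. With more parties, non-signalling constraints are known to be less well behaved [17, 15], and our five-variable example is a phenomenon of that kind. It also uses the classical fact that three consistent pairwise marginals need not have a joint distribution [21].

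Marginal independence models have been studied axiomatically [11], statistically [9] and algebraically [6]. Duality for prescribed overlapping marginals was developed by Gladkov, Kolesnikov and Zimin [12], who also decompose multipliers by averaging over a product measure. The last step of our main lemma, in which a tail inequality improves itself to a power law, follows the idea of Gehring's lemma [10].

## 3 Background

Variables are indexed by $V=\{1,\dots,n\}$ and, until Section 6, take finitely many values. We write $P_T$ for the marginal of $P$ on $T\subseteq V$, and $d$ for total variation distance.

We use the following consequence of the triangle inequality. Suppose $Q'$ is obtained from $Q$ by giving one variable the law it has under $P$, keeping the conditional laws given that variable, and choosing them arbitrarily where they are undefined. Then

$$d(P,Q')\le 2\,d(P,Q). \tag{1}$$

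### 3.1 Network polynomials

The network polynomial of $P$ is $\sum_x P(x)\prod_i \mathbb 1_{x_i}$ [8]. For disjoint nonempty sets $A$ and $B$, the statement $A\perp B$ says that the polynomial of $P_{A\cup B}$ is the product of those of $P_A$ and $P_B$. The resulting equations are quadratic in the coefficients $P(x)$ [19]. If $R$ already satisfies the statement, however, then the linear equations $Q_{A\cup B}=R_{A\cup B}$ force $Q$ to satisfy it too.

A *complex* $\Sigma$ is a nonempty family of subsets of $V$ that is closed under taking subsets. We put

$$m=|\Sigma|,\qquad K=\sum_{U\in\Sigma}2^{|U|}.$$

Let $\mathcal F_\Sigma$ be the space of functions $\sum_{T\in\Sigma}f_T(x_T)$. Fix a product distribution $\mu$, and let $F_T(x_T)$ be the $\mu$-average of $f$ over the coordinates outside $T$. Every $f\in\mathcal F_\Sigma$ satisfies

$$f=\sum_{T\in\Sigma}c_TF_T,\qquad \sum_{T\in\Sigma}|c_T|\le K, \tag{2}$$

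with coefficients that depend only on $\Sigma$. This is Hoeffding's decomposition [13]. Indeed, if $E_i$ averages over coordinate $i$, then $f$ is the sum over $U\subseteq V$ of

$$\prod_{i\in U}(I-E_i)\prod_{i\notin U}E_i\,f=\sum_{T\subseteq U}(-1)^{|U\setminus T|}F_T .$$

This term vanishes when $U\notin\Sigma$, since each summand of $f$ ignores some coordinate of $U$.

### 3.2 Independence systems

A *system* $\mathcal I$ is a set of statements $A\perp B$. Its *model* is the set of distributions that satisfy all of them. The *violation* of $P$ is

$$\operatorname{viol}(P)=\max_{A\perp B\,\in\,\mathcal I} d(P_{A\cup B},\,P_A\otimes P_B).$$

**Definition.** The *modulus* $\omega_{\mathcal I}(\varepsilon)$ is the supremum of the distance from $P$ to the model, over all finite alphabets and all $P$ with $\operatorname{viol}(P)\le\varepsilon$. The system is *stable* if $\omega_{\mathcal I}(\varepsilon)\to0$ as $\varepsilon\to0$.

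Two rules derive new statements from old ones [11].

- *Decomposition* derives $A'\perp B'$ from $A\perp B$, for nonempty $A'\subseteq A$ and $B'\subseteq B$.
- *Mixing* derives $A\perp B\cup C$ from $A\perp B$ and $A\cup B\perp C$.

By the triangle inequality, each application at most triples the violation. Closing a system under the rules therefore changes neither its model nor its stability.

### 3.3 Optimization

For distributions $P$ and $R$, let $D$ be the least value of $d(P,Q)$ subject to $Q_T=R_T$ for all $T\in\Sigma$. The feasible set is a polytope containing $R$. We have $d(P,Q)=\max_{0\le u\le1}(\mathbb E_Pu-\mathbb E_Qu)$, and linear programming duality gives

$$\max_Q\mathbb E_Qu=\min\{\mathbb E_Rf: f\in\mathcal F_\Sigma,\ f\ge u\}.$$

By the minimax theorem, there are therefore $u$ and $f$ with

$$0\le u\le1,\qquad f\in\mathcal F_\Sigma,\qquad f\ge u,\qquad D=\mathbb E_Pu-\mathbb E_Rf. \tag{3}$$

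The components of $f$ are the Lagrange multipliers of the constraints.

## 4 Main Results

If the multipliers in (3) were bounded, a small error in the marginals would immediately make $D$ small. The difficulty is that they may be very large on rare configurations. We first deal with this for linear constraints, and then turn to each kind of independence constraint.

### 4.1 Linear constraints

Call $R$ *$\beta$-spread*, for $0<\beta\le1$, if there is a product distribution $\mu$ such that $R\ge\beta\,R_T\otimes\mu_{V\setminus T}$ pointwise for every $T\in\Sigma$.

**Lemma 1.** *Let $R$ be $\beta$-spread, and let $d(P_T,R_T)\le\varepsilon\le1$ for all $T\in\Sigma$. Then there is a distribution $Q$ with $Q_T=R_T$ for all $T\in\Sigma$ and*

$$d(P,Q)\le 6\,\varepsilon^{\beta/(6mK)} .$$

**Proof.** We may assume $\varepsilon>0$. Take $u$ and $f$ as in (3). Then $f\ge0$, every $F_T\ge0$, and $\mathbb E_Rf\le1$. For $M\ge1$, define

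$$g=\sum_{T\in\Sigma}\Big(c_T\min(F_T,M)+(KM+1)\,\mathbb 1\{F_T>M\}\Big).$$

Let $N$ count the sets $T$ with $F_T>M$, and let $B=\{N\ge1\}$. By (2), $g=f$ outside $B$, while on $B$ we have $1\le g\le 3KMN$. In particular, $g\ge u$ everywhere.

The summands of $g$ have oscillations totalling at most $KM+m(KM+1)\le3mKM$. Hence

$$\mathbb E_Pu\le\mathbb E_Pg\le\mathbb E_Rg+3mKM\varepsilon. \tag{4}$$

Next we compare $\mathbb E_Rg$ with $\mathbb E_Rf$. Put

$$\psi(M)=\sum_{T\in\Sigma}\mathbb E_R(F_T-M)_+ .$$

This function is piecewise linear, and $-\psi'(M)=\mathbb E_RN$ apart from finitely many $M$. Since $R$ is spread and $f\ge0$, for each $T$ we have

$$\mathbb E_R[f\,\mathbb 1_B]\ \ge\ \mathbb E_R[f\,\mathbb 1\{F_T>M\}]\ \ge\ \beta\,\mathbb E_R[F_T\,\mathbb 1\{F_T>M\}].$$

Averaging over $T$ gives $\mathbb E_R[f\mathbb 1_B]\ge(\beta/m)\psi(M)$. Similarly, $\mathbb E_RF_T\le\mathbb E_Rf/\beta$, so $\psi(1)\le m/\beta$. With $\gamma=\beta/(3mK)$, we obtain

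$$\mathbb E_Rg-\mathbb E_Rf=\mathbb E_R[(g-f)\mathbb 1_B]\le-3K\big(M\psi'(M)+\gamma\psi(M)\big). \tag{5}$$

Let $M_0=D/(6mK\varepsilon)$, and suppose first that $M_0\ge1$. For almost every $M\in[1,M_0]$, (3), (4) and (5) give

$$\frac D2\le-3K\,M^{1-\gamma}\,\big(M^\gamma\psi(M)\big)' .$$

Multiplying by $M^{\gamma-1}$ and integrating over $[1,M_0]$ yields

$$\frac D2\cdot\frac{M_0^\gamma-1}{\gamma}\le3K\psi(1)\le\frac1\gamma .$$

Thus $DM_0^\gamma\le2+D\le3$. The bound $DM_0^\gamma\le3$ is trivial when $M_0<1$. In both cases,

$$D^{1+\gamma}\le3(6mK\varepsilon)^\gamma\le6\varepsilon^\gamma,$$

because $(2z)^{1/z}\le2$ for $z=3mK\ge3$. Since $\gamma\le1$, we conclude that $D\le6\varepsilon^{\gamma/2}$. ∎

### 4.2 Mutual independence constraints

We begin with constraints requiring the variables in each $T\in\Sigma$ to be mutually independent. For $k$-wise independence, $\Sigma$ consists of all sets of size at most $k$, so $m\le(n+1)^k$ and $K\le2^km$.

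**Theorem 2.** *Suppose $d(P_T,\bigotimes_{i\in T}P_i)\le\varepsilon\le 1$ for all $T\in\Sigma$. Then there is a distribution $Q$ with $Q_T=\bigotimes_{i\in T}P_i$ for all $T\in\Sigma$ and*

$$d(P,Q)\le6\,\varepsilon^{1/(6mK)} .$$

**Proof.** The distribution $R=\mu=\bigotimes_iP_i$ is $1$-spread. Apply Lemma 1. ∎

The bound involves neither the alphabet sizes nor the smallest marginal probability. To express it through $\operatorname{viol}$, use the statements $A\perp B$ with $A\cup B\in\Sigma$. Splitting off one variable at a time shows that the hypothesis holds with $\varepsilon=\min\{1,n\operatorname{viol}(P)\}$.

### 4.3 Parity constraints

Now let $Y$ be a decision or a representation, and let $X_1,\dots,X_n$ be protected attributes. We require $Y\perp X_T$ for each group $T$ in a given family. By decomposition, we may assume that the groups form a complex $\Sigma$. The attributes may depend on each other arbitrarily, and the repair may change their joint law.

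The natural target is the law of the attributes, but it need not be spread. We make it so by adding a little noise.

**Theorem 3.** *Suppose a parity system is violated by at most $\varepsilon>0$, and $\ell=\ln\frac1{m\varepsilon}\ge e$. Then $P$ is within distance $12m^2K(\ln\ell)/\ell$ of the model.*

**Proof.** Let $\delta=6m^2K(\ln\ell)/\ell$. We may assume $\delta<1$. Fix a product distribution $\mu$ on the attributes, and define

$$\mathcal N\nu=(1-\delta)\nu+\frac\delta m\sum_{U\in\Sigma}\nu_U\otimes\mu_{V\setminus U}.$$

For $T\in\Sigma$, the marginal $(\mathcal N\nu)_T$ is a convex combination of the measures $\nu_U\otimes\mu_{T\setminus U}$ with $U\subseteq T$. The weights do not depend on $\nu$.

Let $\bar P$ be the law of the attributes, and put $R=\mathcal N\bar P$. Then $R\ge(\delta/m)\bar P_U\otimes\mu_{V\setminus U}$ for every $U\in\Sigma$. Taking the convex combination above shows that $R$ is $(\delta/m)$-spread.

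Let $P^y$ be the law of the attributes given $Y=y$, and put $\varepsilon_y=\max_Td(P^y_T,\bar P_T)$. Then $\mathbb E\,\varepsilon_Y\le m\varepsilon$, and $d((\mathcal NP^y)_T,R_T)\le\varepsilon_y$ for all $T\in\Sigma$. Lemma 1 gives $Q^y$ with $Q^y_T=R_T$ for all $T\in\Sigma$ and

$$d(P^y,Q^y)\le\delta+6\varepsilon_y^\theta,\qquad\theta=\frac{\delta}{6m^2K}=\frac{\ln\ell}{\ell}.$$

The distribution $Q(y,x)=P_Y(y)Q^y(x)$ is in the model. By Jensen's inequality, $d(P,Q)\le\delta+6(m\varepsilon)^\theta=\delta+6/\ell\le2\delta$. ∎

This slow rate is essentially unavoidable. In the following construction, an imbalance passes through $L$ levels and shrinks geometrically along the way. Each value of $Y$ sends it to a different place, so no small change to the attributes absorbs it for all values at once.

**Theorem 4.** *Consider the six-variable system*

$$Y\perp(Z_1,Z_2,Z_3,Z_4),\qquad Y\perp(Z_j,S)\quad(j=1,\dots,4).$$

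*For every $L\ge3$, there is a distribution with violation at most $2^{-L}$ whose distance from the model is at least $1/(24L(\ln L+5))$. Consequently, the modulus of this system is $(\log1/\varepsilon)^{-1+o(1)}$.*

**Proof.** *The distribution.* Let $Y$ be uniform on $\{0,1\}^L$, and let $S\in\{-1,1\}$. Let $\mathcal A_t$ be the set of partial assignments fixing $t$ of the $L$ coordinates. Write $a\prec y$ when $y$ extends $a$. Each $Z_j$ takes values in $\mathcal A_1\cup\dots\cup\mathcal A_L\cup\{\circ\}$, where $\circ$ is a padding symbol.

For a constant $\kappa$ fixed below, put

$$b_t=\frac{\kappa}{t\,2^t(L-t)\binom Lt}\qquad(1\le t\le L-1).$$

Since $(L-t+1)\binom L{t-1}=t\binom Lt$, we have

$$2(L-t)b_t=(t-1)b_{t-1}\qquad(2\le t\le L-1). \tag{6}$$

Draw a *cell* from the following table, independently of $Y$, and then draw $S$ with the stated conditional mean. Here $a^{i0}$ and $a^{i1}$ extend $a$ by setting coordinate $i$ to $0$ and to $1$.

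| Type | Cell | Range | Probability | Mean of $S$ given $Y=y$ |
|---|---|---|---|---|
| start | $(a,\circ,\circ,\circ)$ | $a\in\mathcal A_1$ | $2(L-1)b_1$ | $\mathbb 1\{a\prec y\}$ |
| link | $(a,a,a^{i0},a^{i1})$ | $a\in\mathcal A_t$, $1\le t<L$, $i$ free in $a$ | $b_t$ | $(-1)^t\mathbb 1\{a\prec y\}$ |
| end | $(a,\circ,\circ,\circ)$ | $a\in\mathcal A_t$, $2\le t\le L$ | $b_{t-1}$ | $(-1)^t\mathbb 1\{a\text{ and }y\text{ disagree at most once}\}$ |

The starts have total probability $2\kappa$. At level $t$, the links have total probability $\kappa/t$ and the ends $2\kappa/(t(t-1))$. Normalization therefore gives $1/(\ln L+5)\le\kappa\le1$. Finally, let $Z=(Z_1,\dots,Z_4)$ be a uniformly random cyclic rotation of the cell. This defines $P$, and $Y\perp Z$ holds exactly.

*The violation.* Define

$$\Lambda_y(a)=\sum_{j=1}^4\mathbb E\big[S\,\mathbb 1\{Z_j=a\}\mid Y=y\big].$$

Because of the rotation, the four summands are equal. By symmetry, $\Lambda_y(\circ)$ does not depend on $y$. For $a\in\mathcal A_1$, the start cell cancels the $L-1$ links issuing from $a$, so $\Lambda_y(a)=0$.

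Now take $a\in\mathcal A_t$ with $t\ge2$. It occurs in $t$ links from level $t-1$, in one end cell, and twice in each of $L-t$ links of its own level.

- If $a$ disagrees with $y$ at least twice, all these cells contribute zero.
- If it disagrees exactly once, one link from level $t-1$ contributes $(-1)^{t-1}b_{t-1}$, and the end cell cancels it.
- If $a\prec y$ and $t<L$, the total is $(-1)^t\big(-tb_{t-1}+b_{t-1}+2(L-t)b_t\big)$, which vanishes by (6).

The only remaining case is $a=y$, where

$$\Lambda_y(y)=(-1)^{L+1}\rho,\qquad\rho=(L-1)b_{L-1}=\frac{\kappa}{2^{L-1}L}.$$

Since $P(Z_j=a,S=s\mid Y=y)=\frac12P(Z_j=a)+\frac s8\Lambda_y(a)$, the violation is at most $\rho/4\le2^{-L}$.

*The distance.* Put $\varphi_y(\circ)=0$, and $\varphi_y(a)=(-1)^{t+1}2^t\,\mathbb 1\{a\prec y\}$ for $a\in\mathcal A_t$. Define

$$\Phi_y(z)=\sum_{j=1}^4\varphi_y(z_j),\qquad h_y(z,s)=|\Phi_y(z)|+s\,\Phi_y(z)\ge0 .$$

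Let $\bar h$ be the average of $h_y$ over uniform $y$, and let $f(y,z,s)=h_y(z,s)-\bar h(z,s)$.

The average of $|\varphi_y(a)|$ is $1$ for each $a\ne\circ$. Hence $\bar h\le8$, and $f\ge-8$ everywhere.

On the support of $P$ we have $f\le h_y\le4$. Indeed, $\Phi_y=0$ on links and $|\Phi_y|\le2$ on starts. On an end cell, either $\Phi_y=0$ or $S$ surely has the opposite sign to $\Phi_y$.

In $\mathbb E_Pf$, the absolute values cancel because $Y\perp Z$. The average of $\varphi_y(a)$ over $y$ is $(-1)^{t+1}$, so the formula for $\Lambda_y$ gives

$$\mathbb E_Pf=(2^L-1)\rho\ge\kappa/L .$$

Let $Q$ be in the model. Make $Y$ uniform as in (1), using the law of $(Z,S)$ under $Q$ for any undefined conditional. The resulting $Q'$ is still in the model. Each $h_y$ is a sum of functions of $Z$ and of the pairs $(Z_j,S)$, so its conditional expectation under $Q'$ does not depend on the value of $Y$. Hence $\mathbb E_{Q'}f=0$.

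The positive part of $P-Q'$ lies on the support of $P$. It follows that

$$\kappa/L\le\mathbb E_Pf-\mathbb E_{Q'}f\le12\,d(P,Q')\le24\,d(P,Q).$$

For the last assertion, take $L=\lceil\log_2(1/\varepsilon)\rceil$ and combine this bound with Theorem 3. ∎

### 4.4 General independence constraints

For a general system, there is no obvious target $R$. The next lemma shows that finding one is the only difficulty. The target may be far from $P$, as long as its constrained marginals are close.

**Lemma 5.** *For each $n$, there is a function $\tau_n$ with $\tau_n(\eta)\to0$ as $\eta\to0$ and the following property. If $R$ is in the model of $\mathcal I$, and $d(P_{A\cup B},R_{A\cup B})\le\eta$ for every statement $A\perp B$ of $\mathcal I$, then $P$ is within $\tau_n(\eta)$ of the model.*

**Proof.** We may assume that $\mathcal I$ is nonempty and $0<\eta<1/e$. Let $\Sigma$ be the complex generated by the sets $A\cup B$. Then $mK\le6^n$.

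Let $\mathcal N$ independently replace each coordinate, with probability $\delta$, by a uniformly random value. This operation preserves marginal independence, so $\mathcal NR$ is in the model. It does not increase the distance between marginals, and $d(P,\mathcal NP)\le n\delta$. Considering the event that all coordinates outside $T$ are replaced shows that $\mathcal NR$ is $\delta^n$-spread.

Lemma 1, applied to $\mathcal NP$ and $\mathcal NR$, gives a member of the model within

$$n\delta+6\eta^{\delta^n/6^{n+1}}$$

of $P$. With $\delta=(\ln1/\eta)^{-1/(2n)}$, this tends to zero. ∎

A *split* of $\mathcal I$ is a partition of $V$ into nonempty sets $V_1,V_2$ with the following property. For each statement $A\perp B$, the set $T=A\cup B$ either lies in one part, or $T\cap V_1\perp T\cap V_2$ belongs to $\mathcal I$. The *restriction* $\mathcal I_i$ consists of the statements $A\cap V_i\perp B\cap V_i$ whose two sides are nonempty.

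**Lemma 6.** *A system that has a split with two stable restrictions is stable.*

**Proof.** Let $\operatorname{viol}(P)\le\varepsilon$. Choose $Q^i$ in the model of $\mathcal I_i$ within $\omega_{\mathcal I_i}(\varepsilon)$ of $P_{V_i}$. The product $R=Q^1\otimes Q^2$ satisfies $\mathcal I$. By the definition of a split, every constrained marginal of $R$ is within $\varepsilon+\omega_{\mathcal I_1}(\varepsilon)+\omega_{\mathcal I_2}(\varepsilon)$ of that of $P$. Apply Lemma 5. ∎

**Theorem 7.** *Every system on at most four variables is stable.*

**Proof.** The case $n=1$ is trivial. By induction and Lemma 6, it suffices to find a split when $2\le n\le4$ and $\mathcal I$ is closed under the two rules.

If some statement has $A\cup B=V$, then $A,B$ is a split, by decomposition. Otherwise, every statement has the form $a\perp b$ or $ab\perp c$, and the second form requires $n=4$.

Call a pair $ab$ *tied* if $\mathcal I$ contains $ab\perp c$ for some $c$ but does not contain $a\perp b$. Any partition that separates no tied pair is a split. To see this, note that statements $a\perp b$ impose no condition. A statement $ab\perp c$ with $ab$ tied only requires $a$ and $b$ to stay together. If $ab$ is not tied, mixing supplies $a\perp bc$ and $b\perp ac$, so again there is no condition.

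It remains to show that the graph of tied pairs is disconnected when $n=4$. If it were connected, it would have two adjacent edges $ab$ and $bc$. Let $w$ be the fourth variable. The statement $ab\perp c$ would imply $b\perp c$, so the witness for $ab$ must be $w$. Likewise, the witness for $bc$ is $w$. Then $\mathcal I$ contains $w\perp a$, $w\perp b$ and $w\perp c$. So $w$ is isolated, a contradiction. ∎

With five variables, the situation changes. Exact independence forces even a rare combination of values to occur, and the constraints may be contradictory on that combination.

**Theorem 8.** *The system*

$$X_1\perp X_3X_4X_5,\qquad X_1X_2\perp X_4X_5,\qquad X_1X_2X_3\perp X_5$$

*is not stable. For every $q=2^r$ with $r\ge2$, there is a distribution on alphabets of size at most $q$ whose violation is $1/(2(q-1))$ and whose distance from the model is at least $1/12$.*

**Proof.** Draw $X_1$ and $X_5$ uniformly from $\mathbb F_2^r\setminus\{0\}$, and $X_3$ uniformly from $\mathbb F_2^r$, all independently. Given these, draw $X_2$ and $X_4$ independently and uniformly from $\mathbb F_2^r$, subject to

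$$\langle X_1,X_2+X_3\rangle=0,\qquad\langle X_5,X_3+X_4\rangle=0 .$$

The first and third statements hold exactly.

Condition on $X_1=i$ and $X_5=j$. If $i\ne j$, then $\langle i,X_3\rangle$ and $\langle j,X_3\rangle$ are independent fair bits, so $(X_2,X_4)$ is uniform. If $i=j$, this pair is uniform on the half of its range where $\langle i,X_2+X_4\rangle=0$. The violation is therefore $1/(2(q-1))$.

Let $Q$ be in the model. Let $s_i$ be the distance between the laws of $(X_2,X_3)$ given $X_1=i$ under $P$ and under $Q$. Let $t_i$ be the analogous distance for $(X_3,X_4)$ given $X_5=i$. Where a conditional law under $Q$ is undefined, choose it disjoint from that under $P$, so that the distance is $1$. By (1), the averages of $s_i$ and of $t_i$ are each at most $2d(P,Q)$.

We claim that $2s_i+t_i\ge1/2$ for every $i$. This is clear if $Q(X_1=i)=0$ or $Q(X_5=i)=0$. Otherwise the event $\{X_1=X_5=i\}$ has positive probability under $Q$, and we condition on it.

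- By the third statement, $\langle i,X_2+X_3\rangle=1$ has probability at most $s_i$.
- By the first, $\langle i,X_3+X_4\rangle=1$ has probability at most $t_i$.
- By the second, the bits $\langle i,X_2\rangle$ and $\langle i,X_4\rangle$ are independent, and the former has mean within $s_i$ of $1/2$. They therefore differ with probability at least $1/2-s_i$.

Whenever the bits differ, one of the first two events occurs. This proves the claim. Averaging over $i$ gives $6d(P,Q)\ge1/2$. ∎

This system is a familiar one. The *bidirected graph model* of a graph imposes $A\perp B$ whenever no edge joins $A$ to $B$ [9]. The three statements above generate the model of the five-vertex path, and we obtain a complete answer for forests.

**Corollary 9.** *A bidirected graph model with an induced five-vertex path is unstable. The model of a forest is stable if and only if every component has diameter at most three.*

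**Proof.** Every statement for the five-vertex path follows from those of Theorem 8 by decomposition, except $X_3\perp X_1X_5$, which holds exactly in our example. For a larger graph, make the other variables constant. This proves the first assertion and the necessity in the second.

For sufficiency, use induction and Lemma 6. A disconnected forest has a split that separates one component from the rest. A tree of diameter one, two or three has an edge $uv$ such that every other vertex is adjacent to $u$ or to $v$. Any set containing both $u$ and $v$ is connected, so it is not the union of the two sides of a statement. Deleting $uv$ therefore gives a split. ∎

## 5 Applying the framework

We first compare hard and soft training over the class of all distributions. Let $\mathcal L$ be a loss with $|\mathcal L(P)-\mathcal L(Q)|\le d(P,Q)$, such as the expectation of a cost in $[0,1]$. Let $H$ be its minimum over the model, and let $H_\lambda$ be the unconstrained minimum of $\mathcal L+\lambda\operatorname{viol}$. Then

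$$0\le H-H_\lambda\le\omega_{\mathcal I}(1/\lambda).$$

Indeed, comparison with any member of the model shows that a soft minimizer has violation at most $1/\lambda$, and repairing it costs at most $\omega_{\mathcal I}(1/\lambda)$.

Conversely, for the loss $\mathcal L=d(\cdot,P)$, the gap is at least the distance from $P$ to the model minus $\lambda\operatorname{viol}(P)$. Our results thus describe the penalty weight needed to guarantee a gap of at most $\delta$ for all such losses.

| Constraints | Penalty weight |
|---|---|
| Any fixed mutual independence system | $\mathrm{poly}(1/\delta)$ suffices, for all alphabets |
| The parity system of Theorem 4 | $\exp(\delta^{-1+o(1)})$ is necessary and sufficient, over all alphabets |
| The five-vertex path | At least $(q-1)/12$ is necessary for $\delta=1/24$ |

Our second application is to testing. Acharya, Daskalakis and Kamath [1] showed that a product distribution on $[q]^k$ can be distinguished from one that is $\eta$-far from all products with $O((q^{k/2}+kq)/\eta^2)$ samples. They also showed that $\Omega(q^{k/2})$ samples are necessary for small fixed $\eta$.

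**Corollary 10.** *Fix $n\ge k\ge2$ and a sufficiently small $\delta>0$. Distinguishing $k$-wise independent distributions on $[q]^n$, with unknown marginals, from those $\delta$-far from all such distributions takes $\Theta(q^{k/2})$ samples.*

**Proof.** If $P$ is $\delta$-far, Theorem 2 gives a set $T$ of size $k$ with

$$d\Big(P_T,\bigotimes_{i\in T}P_i\Big)\ge\varepsilon_0=(\delta/6)^{6mK}.$$

By the triangle inequality, $P_T$ is then $\varepsilon_0/(k+1)$-far from every product distribution. Run the tester of [1] on each of the $\binom nk$ marginals, repeating it enough times for a union bound. Neither $\varepsilon_0$ nor the number of repetitions depends on $q$.

For the lower bound, pad an instance on $k$ variables with constant variables. ∎

## 6 An extension to continuous variables

Our positive results do not depend on the alphabets, so they survive arbitrarily fine discretization.

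**Theorem 11.** *Let the variables take values in standard Borel spaces, and let $\operatorname{viol}(P)\le\varepsilon$. Then some $Q$ satisfies $\mathcal I$ exactly and has $d(P,Q)\le\omega_{\mathcal I}(\varepsilon)$.*

**Proof.** Identify each space with a Borel subset of $\{0,1\}^{\mathbb N}$. Keeping only the first $r$ bits of each variable does not increase the violation. Repair this finite distribution within distance $\omega_{\mathcal I}(\varepsilon)$, and pad it with zeros to obtain $Q^{(r)}$.

By compactness, a subsequence converges weakly to a distribution $Q$, and the probabilities of all cylinder sets converge. The independence equations pass to the limit on cylinders. So does the inequality $|P(C)-Q^{(r)}(C)|\le\omega_{\mathcal I}(\varepsilon)$, for each finite union $C$ of cylinders. Both properties then extend to Borel sets.

Finally, map any value outside a variable's original space to a fixed point of that space. This coordinatewise operation preserves independence, fixes $P$, and does not increase the distance. ∎

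## 7 Discussion and Conclusions

We have shown that the meaning of a small independence penalty depends on how the constraints overlap. For $k$-wise independence, it certifies closeness to a valid model at a polynomial rate, whatever the alphabets. For parity over overlapping groups, it still certifies closeness, but the penalty weight may have to be exponential in the inverse accuracy. For general systems, it may certify nothing, and five variables is exactly where this first happens.

Several questions remain. The exponent in Theorem 2 is small and depends on $n$. We have not optimized it, and for small alphabets the earlier bounds are much better. The rates that our proof gives for Theorem 7 are also weak. We classify stable models for forests but not for all graphs, and the five-cycle is a small case that we leave undecided.

Finally, our repairs act on the full table of coefficients. It would be useful to know when a distribution given by a small sum-product network has a repair that is also a small network.

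## References

[1] J. Acharya, C. Daskalakis and G. Kamath. Optimal testing for properties of distributions. *NeurIPS*, 2015.

[2] N. Alon, A. Andoni, T. Kaufman, K. Matulef, R. Rubinfeld and N. Xie. Testing $k$-wise and almost $k$-wise independence. *STOC*, 2007.

[3] N. Alon, O. Goldreich and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters* 88, 2003.

[4] J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.

[5] D. Arvanitakis, V. Chatziafratis, Y. Luo and K. Makarychev. Strong refutation of ordering, phylogenetic, and ordinary CSPs, and new satisfiability and refutation thresholds for triplet and quartet reconstruction. arXiv:2607.13817, 2026.

[6] T. Boege, S. Petrović and B. Sturmfels. Marginal independence models. *ISSAC*, 2022.

[7] S. O. Chan, T. d'Orsi and J. Xu. Strongly refuting random CSP without literals. arXiv:2604.27336, 2026.

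[8] A. Darwiche. A differential approach to inference in Bayesian networks. *Journal of the ACM* 50, 2003.

[9] M. Drton and T. Richardson. Binary models for marginal independence. *Journal of the Royal Statistical Society B* 70, 2008.

[10] F. Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Mathematica* 130, 1973.

[11] D. Geiger, A. Paz and J. Pearl. Axioms and algorithms for inferences involving probabilistic independence. *Information and Computation* 91, 1991.

[12] N. Gladkov, A. Kolesnikov and A. Zimin. The multistochastic Monge–Kantorovich problem. *Journal of Mathematical Analysis and Applications* 506, 2022.

[13] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 1948.

[14] T. Holenstein. Parallel repetition: simplification and the no-signaling case. *Theory of Computing* 5, 2009.

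[15] J. Holmgren and L. Yang. The parallel repetition of non-signaling games: counterexamples and dichotomy. *STOC*, 2019.

[16] M. Kearns, S. Neel, A. Roth and Z. S. Wu. Preventing fairness gerrymandering: auditing and learning for subgroup fairness. *ICML*, 2018.

[17] C. Lancien and A. Winter. Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction. *Chicago Journal of Theoretical Computer Science*, 2016.

[18] R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity. *RANDOM*, 2018.

[19] I. Papantonis and V. Belle. On constraint definability in tractable probabilistic models. arXiv:2001.11349, 2020.

[20] R. Rubinfeld and N. Xie. Robust characterizations of $k$-wise independence over product spaces and related testing results. *Random Structures & Algorithms* 43, 2013.

[21] N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications* 7, 1962.
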